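# Optimal Gain Functions and Exact Probe Complexity for Change-Point Search in Dynamic Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for dynamic low-rank matrix recovery locate a change-point by evaluating a least-squares gain at a few adaptively chosen split points, called probes. We ask whether least squares is the best gain to search with. For Gaussian trace regression with $N$ observations, we determine, up to an additive absolute constant, the smallest number of probes that achieves localization error $h$. Over all least-squares procedures, this number is $2\log_2(\log N/\log h)$. Over all gains that ignore the order of the observations on each side of the split, it is $\log_\omega(\log N/\log h)$, with an explicit $\omega\in[\sqrt2,2)$ that depends on the jump. Least squares is optimal if and only if the squared jump is at most half the noise variance. The jump is measured in Frobenius norm for compressed sensing and in operator norm for multiresponse regression. Above this threshold, an optimal search counts the observations that strongly favor one of two fitted models. The leading constants are attained with unknown low-rank coefficient matrices, and the complexities add over multiple change-points.

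**Keywords:** Change-point detection, Trace regression, Optimistic search, Query complexity, Phase transition

## 1 Introduction

The low-rank structure behind a long data sequence often changes over time, and recovering it requires locating the changes. The usual tool is a gain function, which measures how much is gained by splitting the sample at a given point. A single evaluation may require a penalized matrix fit or a pass through a large data store. Much recent work therefore tries to visit few split points.

Consider the trace regression model

$$Y_i=\langle \boldsymbol X_i,\boldsymbol\Theta_1^*\rangle\mathbf 1_{\{i\le k^*\}}+\langle \boldsymbol X_i,\boldsymbol\Theta_2^*\rangle\mathbf 1_{\{i>k^*\}}+\epsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$

The two-step method of Shi et al. (2024) refits the matrices at $O(N)$ split points. The LR-POA algorithm of Liu et al. freezes the current matrix estimates and forms a gain from their squared residuals. It then applies the optimistic search of Kovács et al. (2024), which uses $O(\log N)$ probes per iteration.

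Once the matrices are frozen, the gain is a cumulative sum of scores, and any other function of the two residuals could serve as the score. This raises the question studied here: *which gain function finds the change-point with the fewest probes, and how many does it need?* Least squares is the obvious candidate, because under Gaussian noise it is the log-likelihood.

The answer depends on the jump. Let $\nu=\|\boldsymbol\Theta_1^*-\boldsymbol\Theta_2^*\|_F^2/\sigma^2$, where $\sigma^2$ is the noise variance. Define $\beta\in(0,1]$ and $\omega\in[\sqrt2,2)$ by

$$\beta(1+\beta)\max(\nu,\tfrac12)=1,\qquad \beta\omega^2+(1-\beta)\omega=2 .$$

Our contributions, summarized in Table 1, are as follows.

First, we give a search that attains error $h$ with $\log_\omega(\log N/\log h)+6$ probes. With unknown matrices of size $d_1\times d_2$ and rank $r$, it needs two nuclear-norm fits, and the count grows by a factor $1+O(\sqrt{r(d_1+d_2)/N})$.

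Second, we show that $\log_\omega(\log N/\log h)-5$ probes do not suffice. This holds even if the matrices are known and each probe reveals both unordered subsamples in full. It therefore covers gains based on likelihoods, ranks, kernels or classifiers.

Third, we show that for least-squares procedures the base of the logarithm is exactly $\sqrt2$ at every jump size. Least squares is thus optimal for $\nu\le1/2$ and suboptimal for $\nu>1/2$. In the second case, a budget that gives bounded error with the right gain leaves every least-squares procedure with an error larger than any power of $\log N$.

**Table 1: Summary of probe counts**

| Method | Gain | Number of probes |
|---|---|---|
| Two-step | refitted least squares | $O(N)$ |
| LR-POA | frozen least squares | $O(\log N)$ per iteration |
| Best possible (Theorem 4.3) | any least-squares gain | $2\log_2\frac{\log N}{\log h}+O(1)$ |
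| Best possible (Theorem 4.3) | any gain | $\log_\omega\frac{\log N}{\log h}+O(1)$ |

### 1.1 Related works

The closest works are Liu et al. and Kovács et al. (2024). The latter obtained nearly optimal localization from $O(\log N)$ gain evaluations, and Cho and Li (2025) applied their search to covariance statistics in high-dimensional regression. Freezing the fits during the search goes back at least to Bybee and Atchadé (2018) and Kaul et al. (2019). These papers give upper bounds for particular gains. We know of no earlier result that identifies the optimal leading constant or gives a lower bound for all gains.

Our algorithm uses several classical ideas. A doubly logarithmic count is characteristic of interpolation search in sorted tables (Yao and Yao, 1976; Perl et al., 1978). Lan et al. (2009) studied multistage localization when new observations can be sampled. Our interpolation step is the prevalence correction of Rogan and Gladen (1978), and tail counts are standard tools for sparse mixtures (Donoho and Jin, 2004; Cai et al., 2007).

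The lower bound compares unordered samples whose compositions differ by one draw. Such comparisons are central to privacy amplification by shuffling (Feldman et al., 2021; Shvets, 2026; Takagi and Liew, 2026). We use a standard $\chi^2$ identity for one shuffled draw (see Axelrod et al., 2022) and the second moment method (Ingster and Suslina, 2003).

### 1.2 Article organization and notation

Section 2 defines the models and the probes. Section 3 presents the algorithm, and Section 4 gives the matching lower bounds. Section 5 treats multiple change-points, and Section 6 concludes. The proofs are in Appendices A–D.

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $(a,b]$ for the integers $a<i\le b$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The standard normal upper tail is $\bar\Phi$, and $\mathrm{TV}$ is total variation distance. We put $\eta(h)=\exp(-\sqrt{\log h}/10)$. Unless stated otherwise, the positive constants $C,c$ depend only on $M$ and $\xi$ in Assumption A. They never depend on the dimensions or ranks.

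## 2 Model setup and methodology

### 2.1 Model setup

We treat two models together. Compressed sensing (CS) is model (1.1). In multiresponse regression (MR), the response is the vector $\boldsymbol\Theta_j^{*\top}x_i$ plus noise. After the responses are divided by $\sigma$, both take the form

$$y_i=B_1x_i\mathbf 1_{\{i\le k^*\}}+B_2x_i\mathbf 1_{\{i>k^*\}}+\epsilon_i . \tag{2.1}$$

In CS, $x_i=\mathrm{vec}(\boldsymbol X_i)$ and $B_j$ is the row vector $\mathrm{vec}(\boldsymbol\Theta_j^*)^\top/\sigma$. In MR, $B_j=\boldsymbol\Theta_j^{*\top}/\sigma$. Let $P_1$ and $P_2$ be the laws of $Z_i=(x_i,y_i)$ before and after the change, with expectations $E_1,E_2$. Put

$$D=B_1-B_2,\qquad s=\|D\|_F^2,\qquad \nu=\|D\|_{op}^2 .$$

Thus $\sigma^2\nu$ equals $\|\boldsymbol\Theta_1^*-\boldsymbol\Theta_2^*\|_F^2$ in CS and $\|\boldsymbol\Theta_1^*-\boldsymbol\Theta_2^*\|_{op}^2$ in MR.

**Assumption A** (Assumptions on the model).

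- **(A.1) (Design and noise).** All $x_i$ and $\epsilon_i$ in (2.1) are independent standard Gaussian vectors, and $\sigma$ is known.
- **(A.2) (Jump size).** $1/M\le s\le M$ for a constant $M\ge1$.
- **(A.3) (Location).** $6\le\xi N\le k^*\le(1-\xi)N$ for a known constant $\xi\in(0,1/3]$.

### 2.2 Method

A gain at a split $t$ compares the observations in $(0,t]$ with those in $(t,N]$, and does not use their order within either part. We formalize this with two kinds of probe.

- A **general probe** at $t$ returns the multisets $\{Z_i:i\le t\}$ and $\{Z_i:i>t\}$, without the indices.
- A **least-squares probe** at $t$ returns the Gram matrices $\sum_{i\le t}Z_iZ_i^\top$ and $\sum_{i>t}Z_iZ_i^\top$.

A least-squares probe determines the squared-error loss on each side as a function of the coefficient matrix. It therefore determines every gradient, proximal step, penalized fit and frozen gain at that split. The two-step method and LR-POA use only such probes.

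A *procedure* chooses its probes adaptively and returns an estimate $\hat k$. It may use randomization and unlimited computation. A split point is charged once, however many statistics are computed from it.

Fix $B_1,B_2$, and let the procedure know them. We define $q_{\rm all}(N,h)$ as the least number of general probes with which some procedure achieves $\mathbb P(|\hat k-k^*|\le h)\ge3/4$ for every $k^*$ in (A.3). We define $q_{\rm LS}(N,h)$ in the same way for least-squares probes.

For $\gamma\in[0,1]$, let $\omega(\gamma)$ be the positive root of $\gamma\omega^2+(1-\gamma)\omega=2$, and set

$$\omega(\gamma)=\frac{4}{1-\gamma+\sqrt{(1-\gamma)^2+8\gamma}},\qquad Q_\gamma(N,h)=\log_{\omega(\gamma)}\frac{\log N}{\log h}. \tag{2.2}$$

The function $\omega$ decreases from $\omega(0)=2$ to $\omega(1)=\sqrt2$. The exponent of the model is

$$\beta=\sqrt{\frac14+\frac1{\nu\vee\frac12}}-\frac12 . \tag{2.3}$$

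Here is the intuition for these formulas. Suppose two probes enclose $a$ observations from $P_1$ and $b\gg a$ from $P_2$. A least-squares gain estimates $a$ with error of order $\sqrt b$. When $\nu>1/2$, the likelihood ratio $dP_1/dP_2$ has infinite variance under $P_2$. A few observations then identify their regime almost unambiguously, and counting them reduces the error to about $\sqrt{a^{1-\beta}b^\beta}$.

If successive probes fall on alternate sides of $k^*$, their distances $w_j$ from it obey $w_{j+1}^2\approx w_j^{1-\beta}w_{j-1}^\beta$. Each probe then divides $\log w_j$ by $\omega(\beta)$.

**Remark 2.1.** We count split points, the cost measure behind optimistic search. If all residuals are held in memory in their original order, cumulative sums tabulate a frozen gain in $O(N)$ operations. We claim no running-time advantage over that computation.

## 3 Low-rank alternating interpolation search algorithm

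### 3.1 Method

Given pilot fits $\hat B_1,\hat B_2$, define the score

$$S(x,y)=\tfrac12\big(\|y-\hat B_2x\|^2-\|y-\hat B_1x\|^2\big).$$

Up to scaling, penalties and an additive constant, $\sum_{i\le t}S(Z_i)$ is the gain of LR-POA. Algorithm 1 keeps this gain for small jumps. For large jumps it replaces $S$ by the indicator of an extreme score, with a threshold adapted to the current interval.

**Algorithm 1** (LR-AIS: low-rank alternating interpolation search).

**Require:** target error $h$, pilot accuracy $\varepsilon$, and a mode, either general or least-squares.

1. Set $n_0=\lfloor\xi N/2\rfloor$. Probe $n_0$, $N-n_0$, $t_{-1}=2n_0$ and $t_0=N-2n_0$.
2. Fit $\hat B_1$ on $(0,n_0]$ and $\hat B_2$ on $(N-n_0,N]$. Compute $\hat\beta$ from (2.3) with $\hat\nu=\|\hat B_1-\hat B_2\|_{op}^2$.
3. Set $\gamma=1\wedge(\hat\beta+12\varepsilon)$ in general mode, and $\gamma=1$ in least-squares mode.
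4. For $j\ge-1$, put $u_j=\omega(\gamma)^{-j}\log N$ and $w_j=\exp(u_j+\sqrt{u_j})$. Let $J=\min\{j:u_j\le\frac12\log h\}$.
5. For $j=0,\dots,J-1$:
   - If $\gamma=1$, set $f_j=S$. Otherwise set $f_j=\mathbf 1\{(-1)^{j+1}S>\log(w_{j-1}/w_j)\}$.
   - Let $\hat\mu_1$ and $\hat\mu_2$ be the averages of $f_j(Z_i)$ over $(n_0,2n_0]$ and $(N-2n_0,N-n_0]$.
   - With $l=t_{j-1}\wedge t_j$ and $l'=t_{j-1}\vee t_j$, compute
   $$\hat k_{j+1}=l+\frac{\sum_{l<i\le l'}(f_j(Z_i)-\hat\mu_2)}{\hat\mu_1-\hat\mu_2},$$
   taking $\hat k_{j+1}=l$ if the denominator vanishes.
   - If $j+1<J$, set $t_{j+1}=\lfloor\hat k_{j+1}-w_{j+1}\rfloor$ for even $j$ and $t_{j+1}=\lceil\hat k_{j+1}+w_{j+1}\rceil$ for odd $j$. Clip $t_{j+1}$ to $[2n_0,N-2n_0]$ and probe it.
6. **Return** $\hat k=\hat k_J$.

The pilots below are either the true matrices or penalized least-squares fits. Since $S$ is a quadratic form in $Z$, the least-squares mode needs only least-squares probes.

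### 3.2 Main results

**Theorem 3.1.** *Suppose Assumption A holds, $2\le h\le N$ and $0\le\varepsilon\le1/(16\sqrt M)$. Condition on pilot fits satisfying $\|\hat B_j-B_j\|_F\le\varepsilon$ for $j=1,2$. Then, in either mode, Algorithm 1 makes at most $Q_\gamma(N,h)+6$ probes, and*

$$\mathbb P(|\hat k-k^*|>h)\le C\eta(h).$$

*In general mode, $Q_\gamma(N,h)\le(1+C\varepsilon)Q_\beta(N,h)$.*

Known matrices correspond to $\varepsilon=0$. For unknown matrices we use their low rank.

**Assumption B** (Sample size). Each coefficient matrix has rank at most a known $r$, and $N\ge C_Nr(d_1+d_2)$ for a sufficiently large $C_N=C_N(M,\xi)$.

We use the following result of Negahban and Wainwright (2011, Corollaries 3 and 5), in which $C_1,c_1$ are absolute constants. In either model, suppose $n\ge C_1r(d_1+d_2)$ observations share a coefficient matrix of rank at most $r$. Then their nuclear-norm penalized least-squares estimator satisfies

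$$\|\hat B-B\|_F^2\le C_1r(d_1+d_2)/n \tag{3.1}$$

with probability at least $1-C_1e^{-c_1(d_1+d_2)}$. Applying Theorem 3.1 to these pilots with $\varepsilon^2=C_1r(d_1+d_2)/n_0$ gives the next result.

**Corollary 3.2** (Unknown low-rank matrices). *Suppose Assumptions A and B hold and $2\le h\le N$. With probability at least $1-C\eta(h)-Ce^{-c(d_1+d_2)}$, Algorithm 1 in general mode has error at most $h$ and makes at most*

$$\Big(1+C\sqrt{r(d_1+d_2)/N}\Big)Q_\beta(N,h)+6$$

*probes. The least-squares mode has the same error guarantee with at most $Q_1(N,h)+6$ probes.*

In particular, not knowing the matrices costs $O(1)$ extra probes once $N\ge C_Nr(d_1+d_2)(\log\log N)^2$.

## 4 Lower bounds and the optimal gain function

### 4.1 General case

Both kinds of probe return block summaries of the form $\mathsf T(I)=\sum_{i\in I}\psi(Z_i)$. For general probes, $\psi(z)$ is the point mass at $z$. For least-squares probes, $\psi(z)=zz^\top$.

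In this subsection the laws $P_1,P_2$ and the map $\psi$ are arbitrary. Let $\mathcal L_{a,b}$ be the law of the summary of $a$ independent draws from $P_1$ and $b$ from $P_2$.

**Assumption C** (Resolution of a probe). There are $\gamma\in[0,1]$ and $K\ge1$ such that, for all integers $a,b\ge3$,

$$\mathrm{TV}(\mathcal L_{a+1,b},\mathcal L_{a,b+1})\le\frac{K\log^K(a\vee b)}{\sqrt{(a\wedge b)^{1-\gamma}(a\vee b)^{\gamma}}}.$$

**Theorem 4.1.** *Suppose Assumption C holds, $n,h\ge2$, $N\ge3n$, and $k^*$ is uniform on $(n,2n]$. Every procedure with $q\le Q_\gamma(n,h)-4$ probes satisfies*

$$\mathbb P(|\hat k-k^*|\le h)\le C_K\,\eta(h),$$

*even if it is given $\mathsf T((0,N])$ for free. The constant $C_K$ depends only on $K$.*

The main difficulty is that the interval between the nearest probes depends on the data. The proof shows that, until a probe lands unexpectedly close to $k^*$, one of just two deterministic blocks around $k^*$ remains unsplit. Assumption C can then be applied to those two blocks.

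### 4.2 Compressed sensing and multiresponse regression

**Proposition 4.2.** *Under (A.1) and (A.2), Assumption C holds with $\gamma=\beta$ for general probes and with $\gamma=1$ for least-squares probes. In both cases $K$ depends only on $M$.*

Combining the upper and lower bounds gives our main result.

**Theorem 4.3** (Exact probe complexity). *Under Assumption A, there is $h_0=h_0(M,\xi)\ge3$ such that, for all $h_0\le h\le N$,*

$$Q_\beta(N,h)-5<q_{\rm all}(N,h)\le Q_\beta(N,h)+6,$$

$$2\log_2\frac{\log N}{\log h}-5<q_{\rm LS}(N,h)\le2\log_2\frac{\log N}{\log h}+6 .$$

The theorem holds for each individual pair of coefficient matrices. For fixed $h$ and $\nu$, the difference $q_{\rm LS}-q_{\rm all}$ stays bounded as $N\to\infty$ if and only if $\nu\le1/2$. Table 2 gives some values.

**Table 2: Dependence on the jump**

| $\nu$ | $\beta$ | $\omega(\beta)$ | $\lim q_{\rm all}/\log_2\log N$ | $\lim q_{\rm LS}/\log_2\log N$ |
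|---|---|---|---|---|
| $\le1/2$ | $1$ | $\sqrt2$ | $2$ | $2$ |
| $4/3$ | $1/2$ | $(\sqrt{17}-1)/2$ | $1.56$ | $2$ |
| $9/4$ | $1/3$ | $\sqrt7-1$ | $1.39$ | $2$ |
| $\to\infty$ | $\to0$ | $\to2$ | $\to1$ | $2$ |

In MR the spectrum of the jump matters. A rank-one jump with $s=9/4$ falls in the third row. A jump of the same Frobenius norm with five equal singular values falls in the first.

The gap is more visible when the two classes of procedures have the same budget.

**Corollary 4.4.** *Fix $\nu>1/2$ and $h\ge h_0$, and let $\zeta=1-1/(2\log_2\omega(\beta))>0$. Let $k^*$ be uniform on $(n,2n]$, where $n=\lfloor N/3\rfloor$. With the budget $Q_\beta(N,h)+6$, which suffices for error $h$ with general probes, every least-squares procedure satisfies*

$$\mathbb P\Big(|\hat k-k^*|>\exp\{2^{-6}(\log N)^\zeta\}\Big)\to1\qquad(N\to\infty).$$

**Remark 4.5.** The transition comes from the random design. For a Gaussian mean shift of any fixed size, the likelihood ratio has all moments. Lemma C.1 then gives Assumption C with $\gamma=1$, so no gain improves on the base $\sqrt2$.

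## 5 Multiple change-points scenario

### 5.1 Method

Let $0=k_0^*<k_1^*<\dots<k^*_{\kappa^*+1}=N$, with a constant coefficient matrix on each segment. We assume (A.1), that each jump satisfies (A.2), and that each segment has length at least $\xi N\ge6$. Let $\beta_\kappa$ be the exponent (2.3) of the $\kappa$-th jump.

**Algorithm 2** (LR-AIS for multiple change-points).

1. Set $n_0=\lfloor\xi N/6\rfloor$ and $\varepsilon^2=C_1r(d_1+d_2)/n_0$. Probe all multiples of $n_0$.
2. Compute the nuclear-norm fit $\hat B^{(i)}$ on each complete block $G_i=((i-1)n_0,in_0]$. Flag $i$ if $\|\hat B^{(i+1)}-\hat B^{(i)}\|_F>2\varepsilon$.
3. For the first index $i$ of each maximal run of consecutive flags, apply Algorithm 1 to $G_{i-2}\cup\dots\cup G_{i+3}$, with $1/3$ in place of $\xi$. Skip the run if these blocks do not all exist.

### 5.2 Main results

**Theorem 5.1.** *Let $2\le h\le\sqrt N$ and $Q=\sum_{\kappa=1}^{\kappa^*}Q_{\beta_\kappa}(N,h)$.*

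*(i) Suppose Assumption B holds. With probability at least $1-C\eta(h)-Ce^{-c(d_1+d_2)}$, Algorithm 2 returns exactly $\kappa^*$ points, locates each change within $h$, and makes at most $(1+C\sqrt{r(d_1+d_2)/N})Q+C$ probes.*

*(ii) Suppose $3\kappa^*\xi\le1$. For every procedure with at most $Q-5\kappa^*$ probes, there are admissible locations at which it locates all changes within $h$ with probability at most $C\eta(h)$. This holds even if it knows $\kappa^*$ and all the matrices.*

*Both statements hold for least-squares probes with every $\beta_\kappa$ replaced by $1$.*

Thus sharing probes between change-points saves at most a bounded number of them.

## 6 Conclusion

We have determined the probe complexity of change-point search in Gaussian trace regression up to an additive constant. With a suitable search rule, the frozen least-squares gain is optimal among all gains when $\nu\le1/2$. For larger jumps, a tail count formed from the same residuals is optimal, and no least-squares procedure matches it.

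The analysis has limits. It assumes Gaussian data, jumps of fixed order and segments of length proportional to $N$. Because $\log\log N$ grows slowly, the additive constants matter at practical sample sizes, and we make no empirical claims. The optimal base for other design distributions and for changes near the boundary is not determined here.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Bybee, L. and Atchadé, Y. (2018). Change-point computation for large graphical models: A scalable algorithm for Gaussian graphical models with change-points. *Journal of Machine Learning Research* **19** 1–38.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *The Annals of Statistics* **35** 2421–2449.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

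Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics* **32** 962–994.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *IEEE Symposium on Foundations of Computer Science*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kaul, A., Jandhyala, V. K. and Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *Journal of Machine Learning Research* **20** 1–40.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2024). Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. *Journal of Machine Learning Research* **25** 1–64.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. *The Annals of Statistics* **37** 1752–1791.

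Liu, B., Liu, Y., Liu, Z. and Zhang, L. Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery. Preprint.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics* **39** 1069–1097.

Perl, Y., Itai, A. and Avni, H. (1978). Interpolation search—a log log N search. *Communications of the ACM* **21** 550–553.

Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *American Journal of Epidemiology* **107** 71–76.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research* **25** 1–71.

Shvets, A. (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

Takagi, S. and Liew, S. P. (2026). Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

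Yao, A. C. and Yao, F. F. (1976). The complexity of searching an ordered random table. In *IEEE Symposium on Foundations of Computer Science*.

## Appendix A: Auxiliary lemmas

In all proofs we may assume that $h$, and hence $N$, exceeds a large constant. Otherwise the probability bounds hold after enlarging $C$.

**Lemma A.1.** *Let $\gamma\in[0,1]$ and $u_j=\omega(\gamma)^{-j}u_0$ with $u_0>0$. Put $w_j^\pm=\exp(u_j\pm\sqrt{u_j})$ and $V_j^\pm=(w_j^\pm)^{1-\gamma}(w_{j-1}^\pm)^\gamma$. Then*

$$\frac{V_j^+}{(w_{j+1}^+)^2}=\frac{(w_{j+1}^-)^2}{V_j^-}\le e^{-\sqrt{u_{j+1}}/2}.$$

*Proof.* The equation for $\omega(\gamma)$ gives $(1-\gamma)u_j+\gamma u_{j-1}=2u_{j+1}$. Both ratios therefore have logarithm $(1-\gamma)\sqrt{u_j}+\gamma\sqrt{u_{j-1}}-2\sqrt{u_{j+1}}$. By concavity of the square root, this is at most $(\sqrt2-2)\sqrt{u_{j+1}}$. ∎

Successive $u_j$ have ratio at least $\sqrt2$. Hence, for $u_J\ge1$, $K\ge0$ and $c'>c''>0$,

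$$\sum_{j\le J}u_j^Ke^{-c'\sqrt{u_j}}\le C(K,c',c'')\,e^{-c''\sqrt{u_J}}. \tag{$*$}$$

**Lemma A.2.** *Assume (A.1), let $B_1\ne B_2$ be arbitrary, and put $\Lambda=dP_1/dP_2$.*

*(a) If $\alpha\ge0$ and $\alpha(1+\alpha)\nu<1$, then $E_1\Lambda^\alpha=\det(I-\alpha(1+\alpha)D^\top D)^{-1/2}$. Also, $P_1(\Lambda\le1)\ge\bar\Phi(\sqrt s/2)$.*

*(b) $E_1\Lambda^{(1-z)\beta}\le z^{-s}$ for $0<z\le1$.*

*(c) For $\theta\ge1$, $P_1(\log\Lambda>\theta)\le e\,\theta^se^{-\beta\theta}$ and $P_2(\log\Lambda>\theta)\le e\,\theta^se^{-(1+\beta)\theta}$.*

*(d) If $\nu\ge1/2$ and $\theta\ge1$, then $P_1(\log\Lambda>\theta)\ge c\,\theta^{-1}e^{-\beta\theta}$ for an absolute constant $c$.*

*Proof.* (a) Under $P_1$ we have $\log\Lambda=\epsilon^\top Dx+v/2$, where $v=\|Dx\|^2$. Given $x$, this is $N(v/2,v)$. Hence $E_1\Lambda^\alpha=Ee^{\alpha(1+\alpha)v/2}$, which is the stated determinant. Also $P_1(\Lambda\le1)=E\bar\Phi(\sqrt v/2)$. The integrand is convex in $v$ and $Ev=s$, so Jensen's inequality applies.

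(b) Put $\nu'=\nu\vee\frac12$ and $\alpha=(1-z)\beta$, so that $\alpha(1+\alpha)\le(1-z)/\nu'$. Each eigenvalue $\lambda$ of $D^\top D$ lies in $[0,\nu']$, so convexity gives $1-(1-z)\lambda/\nu'\ge z^{\lambda/\nu'}$. The determinant in (a) is thus at least $z^{s/\nu'}\ge z^{2s}$.

(c) Apply Markov's inequality and (b) with $z=1/\theta$. For the second bound, use $dP_2=\Lambda^{-1}dP_1$.

(d) Given $x$, the probability is $\bar\Phi(\theta/\sqrt v-\sqrt v/2)$, which increases with $v$. Moreover $v\ge\nu g^2$ for a standard normal $g$. Restricting to $v\ge v_0=\theta/(\beta+\frac12)$ gives

$$P_1(\log\Lambda>\theta)\ge\bar\Phi\big(\sqrt{v_0/\nu}\big)\,\bar\Phi\big(\beta\sqrt{v_0}\big).$$

Since $1/\nu=\beta(1+\beta)$, the squares of the two arguments sum to $2\beta\theta$. Now use $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$. ∎

## Appendix B: Proof of Theorem 3.1

We condition on the pilots throughout. They are independent of the observations in $(n_0,N-n_0]$.

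**Lemma B.1.** *Under the conditions of Theorem 3.1, there is $\theta_0=\theta_0(M)\ge1$ with the following property. Let $a,b>0$ and $\theta=\log(b/a)\ge\theta_0$. Put $f=S$ if $\gamma=1$, and $f=\mathbf 1\{S>\theta\}$ otherwise. Then*

$$\frac{a\operatorname{Var}_1f+b\operatorname{Var}_2f}{(E_1f-E_2f)^2}\le C\theta^Ca^{1-\gamma}b^\gamma .$$

*The same holds with the indices $1,2$ exchanged and $S$ replaced by $-S$.*

*Proof.* The last statement follows by symmetry. Write $\hat D=\hat B_1-\hat B_2$ and $\bar B=(\hat B_1+\hat B_2)/2$.

Suppose first that $\gamma=1$. Under $P_j$,

$$S=(\hat Dx)^\top\epsilon+x^\top\hat D^\top(B_j-\bar B)x .$$

Hence $E_1S-E_2S=\langle\hat D,D\rangle\ge s-2\varepsilon\sqrt s\ge s/2$. Also $\operatorname{Var}_jS\le\|\hat D\|_F^2(1+2\|B_j-\bar B\|_F^2)\le C$. The ratio is at most $Cb$.

Now suppose that $\gamma=\hat\beta+12\varepsilon<1$, which forces $\hat\nu>1/2$. Let $\hat P_j$ be the law of $Z$ with coefficient $\hat B_j$, so that $S=\log(d\hat P_1/d\hat P_2)$. We claim that every event $A$ satisfies

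$$P_j(A)\le2\hat P_j(A)^{1-2\varepsilon},\qquad \hat P_j(A)\le2P_j(A)^{1-2\varepsilon}. \tag{B.1}$$

This is trivial if $\varepsilon=0$. Otherwise put $p=1/(2\varepsilon)$. Lemma A.2(a), applied to the pair $(B_j,\hat B_j)$ with $\alpha=p-1$, gives

$$E_{\hat P_j}(dP_j/d\hat P_j)^p\le(1-p^2\varepsilon^2)^{-1/2}\le2 .$$

The same holds with the two laws exchanged. Hölder's inequality proves (B.1).

Let $\pi_j=P_j(S>\theta)$. Apply Lemma A.2(c) and (d) to the fitted pair, and then apply (B.1). Since $\hat\beta\le1$ and $(1-2\varepsilon)^{-1}\le1+4\varepsilon$,

$$\pi_1\ge c\,\theta^{-2}e^{-(\hat\beta+4\varepsilon)\theta},\qquad \pi_2\le C\theta^Ce^{-(1+\hat\beta-4\varepsilon)\theta}.$$

As $8\varepsilon\le1/2$, we have $\pi_2\le\pi_1/2$ once $\theta_0$ is large. Using $b=ae^\theta$, the ratio in the lemma is at most

$$\frac{4a}{\pi_1}+\frac{4b\pi_2}{\pi_1^2}\le C\theta^Ca\,e^{(\hat\beta+12\varepsilon)\theta}=C\theta^Ca^{1-\gamma}b^\gamma .\qquad∎$$

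*Proof of Theorem 3.1.* **Step 1: the number of probes.** The algorithm makes $4+(J-1)$ probes. Since $u_{J-1}>\frac12\log h$ and $\omega(\gamma)\ge\sqrt2$, we have $J-1<Q_\gamma(N,h)+2$.

The exponent (2.3) is a Lipschitz function of $\sqrt\nu$, and $|\sqrt{\hat\nu}-\sqrt\nu|\le2\varepsilon$. So $|\gamma-\beta|\le C\varepsilon$ in general mode. The function $1/\log\omega(\cdot)$ is Lipschitz and bounded below on $[0,1]$, which gives $Q_\gamma\le(1+C\varepsilon)Q_\beta$.

We also record that $u_J>\frac14\log h$. For large $h$, we have $w_J\le h$ and $w_1\le N$.

**Step 2: events that do not depend on the probes.** Fix $0\le j<J$, and write $f=f_j$, $\mu_1=E_1f$ and $\mu_2=E_2f$. Let $(a,b)=(3w_j,3w_{j-1})$ for odd $j$, and $(a,b)=(3w_{j-1},3w_j)$ for even $j$. The threshold $\log(w_{j-1}/w_j)$ lies between $cu_{j+1}$ and $Cu_{j+1}$, so it exceeds $\theta_0$ for large $h$. Lemmas B.1 and A.1 give

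$$v:=\frac{a\operatorname{Var}_1f+b\operatorname{Var}_2f}{(\mu_1-\mu_2)^2}\le Cu_{j+1}^C\,e^{-\sqrt{u_{j+1}}/2}\,w_{j+1}^2 .$$

With $l,l'$ restricted to $[2n_0,N-2n_0]$, define

$$\begin{aligned}R={}&\max_{0\le k^*-l\le a}\Big|\sum_{l<i\le k^*}(f(Z_i)-\mu_1)\Big|+\max_{0\le l'-k^*\le b}\Big|\sum_{k^*<i\le l'}(f(Z_i)-\mu_2)\Big|\\&+(a\wedge N)|\hat\mu_1-\mu_1|+(b\wedge N)|\hat\mu_2-\mu_2| .\end{aligned}$$

Doob's $L^2$ inequality controls the two maxima. For the other terms, use $(a\wedge N)^2/n_0\le Ca$ and the same bound for $b$. This gives $\mathbb ER^2\le Cv(\mu_1-\mu_2)^2$. Furthermore, since $w_{j+1}\le w_j\wedge N$,

$$\frac{\operatorname{Var}(\hat\mu_1-\hat\mu_2)}{(\mu_1-\mu_2)^2}\le\frac{v}{3w_jn_0}\le\frac{Cv}{w_{j+1}^2}.$$

Let $\mathcal G_j$ be the event that $R\le w_{j+1}|\mu_1-\mu_2|/2$ and $|\hat\mu_1-\hat\mu_2|\ge|\mu_1-\mu_2|/2$. Chebyshev's inequality gives $\mathbb P(\mathcal G_j^c)\le Cv/w_{j+1}^2$. By $(*)$, all the $\mathcal G_j$ hold except with probability at most $Ce^{-\sqrt{u_J}/3}\le C\eta(h)$.

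**Step 3: induction.** On $\bigcap_j\mathcal G_j$, we show that $|t_j-k^*|\le3w_j$, with $t_j\le k^*$ for odd $j$ and $t_j\ge k^*$ for even $j$. This holds for $j=-1,0$, because $w_{-1}\ge w_0\ge N$. If it holds for $j-1$ and $j$, then

$$\hat k_{j+1}-k^*=\frac{\sum_{l<i\le k^*}(f(Z_i)-\hat\mu_1)+\sum_{k^*<i\le l'}(f(Z_i)-\hat\mu_2)}{\hat\mu_1-\hat\mu_2}.$$

The numerator is at most $R$ in absolute value, so $|\hat k_{j+1}-k^*|\le w_{j+1}$. The next probe therefore lies on the required side of $k^*$, within distance $2w_{j+1}+1\le3w_{j+1}$. Clipping preserves both properties. At the last step, $|\hat k_J-k^*|\le w_J\le h$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

In this proof, constants depend only on $K$. Write $\mathbb P_k$ for the law when $k^*=k$. We may assume that the procedure makes exactly $q$ probes $t_1,\dots,t_q$, and we set $t_{q+1}=\hat k$.

Apply Lemma A.1 with $u_j=\omega(\gamma)^{-(j+1)}\log n$, and put $w_j=\lfloor w_j^-\rfloor$ for $-1\le j\le q+1$. The bound on $q$ gives $u_{q+1}\ge2\log h$. For large $h$, therefore,

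$$n\ge w_{-1}\ge w_0\ge\dots\ge w_{q+1}>h .$$

For $0\le j\le q$, define

$$F_j(k)=\{|t_i-k|\ge w_i\text{ for }1\le i\le j\}\cap\{|t_{j+1}-k|<w_{j+1}\}.$$

Then $\{|\hat k-k|\le h\}\subset\bigcup_{j=0}^qF_j(k)$. Fix $j$, and abbreviate $u=u_{j+1}$.

**Step 1: two deterministic blocks.** Say that $t$ *splits* $(l,l']$ if $l<t<l'$. Consider

$$I^+=(k-w_j,\,k+w_{j-1}],\qquad I^-=(k-w_{j-1},\,k+w_j],$$

both of which lie in $(0,3n]$. On $F_j(k)$, the probes $t_1,\dots,t_{j-1}$ split neither block. If $t_j\le k-w_j$, then $t_j$ does not split $I^+$. If $t_j\ge k+w_j$, it does not split $I^-$. Hence $F_j(k)\subset A^+\cup A^-$, where

$$A^\pm=\{\text{none of }t_1,\dots,t_j\text{ splits }I^\pm\}\cap\{|t_{j+1}-k|<w_{j+1}\}.$$

This inclusion is also valid for $j=0$.

The answer to a probe that does not split $I^\pm$ is a function of $\mathsf T(I^\pm)$ and the observations outside $I^\pm$. So is $\mathsf T((0,N])$. By induction on the probes, $A^\pm$ is determined by these quantities and the internal randomness of the procedure.

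**Step 2: moving the change-point.** Let $H=\lceil w_{j+1}e^{\sqrt u/8}\rceil$. For large $h$ we have $H\le w_j/2$, because $u_j\ge\sqrt2\,u$.

Let $0\le k-k'<H$. The observations outside $I^\pm$ have the same law under $\mathbb P_k$ and $\mathbb P_{k'}$, and they are independent of $\mathsf T(I^\pm)$. Move the change-point from $k$ to $k'$ one step at a time. Each step compares $\mathcal L_{a+1,b}$ with $\mathcal L_{a,b+1}$, where $a\wedge b\ge w_j/2$ and $w_{j-1}/2\le a\vee b\le2w_{j-1}$. By Assumption C and Lemma A.1, these total variation distances sum to at most

$$CHu^K\big/\sqrt{V_j^-}\le Cu^Ke^{-\sqrt u/8}.$$

Adding the bounds for $A^+$ and $A^-$ gives

$$\mathbb P_k(F_j(k))\le2\,\mathbb P_{k'}(|t_{j+1}-k|<w_{j+1})+Cu^Ke^{-\sqrt u/8}. \tag{C.1}$$

**Step 3: averaging.** Partition $(n,2n]$ into at most $2n/H$ intervals of length at most $H$. For $k$ in one of these intervals, take $k'$ to be its first element. Any value of $t_{j+1}$ is at distance less than $w_{j+1}$ from at most $2w_{j+1}$ integers. Summing (C.1) over $k$ yields

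$$\frac1n\sum_k\mathbb P_k(F_j(k))\le\frac{8w_{j+1}}H+Cu^Ke^{-\sqrt u/8}\le Cu_{j+1}^Ke^{-\sqrt{u_{j+1}}/8}.$$

By $(*)$, the sum over $j$ is at most $Ce^{-\sqrt{u_{q+1}}/10}\le C\eta(h)$. ∎

### C.2 Proof of Proposition 4.2 for general probes

**Lemma C.1.** *Let $P_1,P_2$ be mutually absolutely continuous laws. Put $\Lambda=dP_1/dP_2$ and $\pi_0=P_1(\Lambda\le1)$. For multiset summaries, $1\le a\le b$ and $\alpha\in[0,1]$,*

$$\mathrm{TV}(\mathcal L_{a+1,b},\mathcal L_{a,b+1})\le\frac1{\pi_0}\sqrt{\frac{E_1\Lambda^\alpha}{a^{1-\alpha}b^\alpha}} .$$

*Proof.* Take $m$ draws from a law $P$ and one draw from a law $R\ll P$, and arrange them in uniformly random order. The density of the result with respect to $P^{\otimes(m+1)}$ is $(m+1)^{-1}\sum_i(dR/dP)(z_i)$. This density has variance $\chi^2(R\|P)/(m+1)$. Replacing the draw from $R$ by a draw from $P$ therefore changes the law of the multiset by at most $\frac12\sqrt{\chi^2(R\|P)/m}$ in total variation.

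The laws $\mathcal L_{a+1,b}$ and $\mathcal L_{a,b+1}$ differ in one draw. Change that draw first from $P_1$ to $R$, comparing it with the $a$ other draws from $P_1$. Then change it from $R$ to $P_2$, comparing it with the $b$ draws from $P_2$. Adding independent draws cannot increase total variation, so

$$\mathrm{TV}(\mathcal L_{a+1,b},\mathcal L_{a,b+1})\le\tfrac12\sqrt{\chi^2(R\|P_1)/a}+\tfrac12\sqrt{\chi^2(R\|P_2)/b}.$$

Put $T=b/a\ge1$ and $\pi=P_1(\Lambda\le T)\ge\pi_0$, and choose $R=P_1(\,\cdot\mid\Lambda\le T)$. Then

$$\chi^2(R\|P_1)=\frac{1-\pi}\pi\le\frac{T^{-\alpha}E_1\Lambda^\alpha}{\pi_0^2},\qquad \chi^2(R\|P_2)\le\frac{E_1[\Lambda\mathbf 1\{\Lambda\le T\}]}{\pi^2}\le\frac{T^{1-\alpha}E_1\Lambda^\alpha}{\pi_0^2}.$$

Both $T^{-\alpha}/a$ and $T^{1-\alpha}/b$ equal $1/(a^{1-\alpha}b^\alpha)$, which completes the proof. ∎

Exchanging $B_1$ and $B_2$ leaves $s$ and $\nu$ unchanged, so we may assume $3\le a\le b$. Apply Lemma C.1 with $\alpha=(1-z)\beta$ and $z=1/\log b$. Then $a^{1-\alpha}b^\alpha\ge e^{-1}a^{1-\beta}b^\beta$. Lemma A.2(a) and (b) give

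$$\mathrm{TV}(\mathcal L_{a+1,b},\mathcal L_{a,b+1})\le\frac{\sqrt e\,(\log b)^{M/2}}{\bar\Phi(\sqrt M/2)\sqrt{a^{1-\beta}b^\beta}} .$$

This is Assumption C with $\gamma=\beta$. ∎

### C.3 Proof of Proposition 4.2 for least-squares probes

Again assume $a\le b$, and put $n=b+1$. It suffices to show that the Gram matrix of $n$ draws from $P_2$ changes by at most $C/\sqrt n$ in total variation when one draw is replaced by a draw from $P_1$.

**Step 1: whitening.** The invertible linear map $(x,y)\mapsto(x,y-B_2x)$ sends $P_2$ to $N(0,I)$ and $P_1$ to $N(0,\Sigma)$, where

$$\Sigma=AA^\top,\qquad A=\begin{pmatrix}I&0\\D&I\end{pmatrix}.$$

Rotate the coordinates so that $\Sigma=\mathrm{diag}(1+e_l)$. We have $\sum_le_l^2=\|\Sigma-I\|_F^2\le2s+s^2$. Since $\|A^{-1}\|_{op}\le1+\sqrt s$, we also have $1+e_l\ge(1+\sqrt s)^{-2}$.

Let $\mathcal J=\{l:e_l>1/2\}$. Then $\sum_{l\in\mathcal J}e_l\le2\sum_le_l^2\le C$, and $|e_l|\le1-c$ for $l\notin\mathcal J$.

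For $g\in\mathbb R^{\mathcal J}$, let $R_g$ be the product law with coordinates $N(g_l,1)$ for $l\in\mathcal J$ and $N(0,1+e_l)$ otherwise. The law $P_1$ is the mixture of the $R_g$ over independent $g_l\sim N(0,e_l)$. Under this mixing law, $E\|g\|^2\le C$.

**Step 2: a random rotation of the sample.** Fix $g$ and let $\ell=dR_g/dP_2$. Form a matrix whose first row has law $R_g$ and whose other $n-1$ rows have law $P_2$. Multiply it on the left by an independent Haar orthogonal matrix. This leaves its Gram matrix unchanged. The rotated matrix has density $W\mapsto E_o\,\ell(W^\top o)$ with respect to $P_2^{\otimes n}$, where $o$ is uniform on the unit sphere of $\mathbb R^n$.

Let $o'$ be an independent copy of $o$, and put $\rho=\langle o,o'\rangle$. Under $P_2^{\otimes n}$ and given $o,o'$, the vectors $W^\top o$ and $W^\top o'$ are standard Gaussian with cross-covariance $\rho I$. Gaussian integration in each coordinate shows that the $\chi^2$ divergence of the rotated law from $P_2^{\otimes n}$ satisfies

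$$1+\chi^2=E\Big[e^{\rho\|g\|^2}\prod_{l\notin\mathcal J}(1-\rho^2e_l^2)^{-1/2}\Big]\le E\big[e^{\rho\|g\|^2}(1+C\rho^2)\big].$$

The variable $\rho$ is symmetric, and its even moments are at most those of $N(0,1/n)$. Hence $Ee^{t\rho}\le e^{t^2/(2n)}$ and $E\rho^4\le3/n^2$. If $\|g\|^4\le n$, the Cauchy–Schwarz inequality gives $\chi^2\le C(1+\|g\|^4)/n$.

The total variation distance is then at most $C(1+\|g\|^2)/\sqrt n$. This bound holds trivially when $\|g\|^4>n$. Averaging over $g$ gives $C/\sqrt n$. ∎

### C.4 Proofs of Theorem 4.3 and Corollary 4.4

The upper bounds in Theorem 4.3 follow from Theorem 3.1 with $\hat B_j=B_j$ and $\varepsilon=0$.

For the lower bounds, take $n=\lfloor N/3\rfloor$. Every point of $(n,2n]$ satisfies (A.3). For large $N$ we have $\log n\ge(\log N)/\sqrt2$, and so

$$Q_\gamma(N,h)-5\le Q_\gamma(n,h)-4\qquad\text{for all }\gamma\in[0,1]. \tag{C.2}$$

Now apply Theorem 4.1 and Proposition 4.2. Choose $h_0$ so large that the bounds $C\eta(h_0)$ in Theorems 3.1 and 4.1 are below $1/4$. This proves Theorem 4.3.

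For the corollary, put $h_N=\exp\{2^{-6}(\log N)^\zeta\}$. Then

$$Q_1(N,h_N)-5=7+\log_{\omega(\beta)}\log N\ge Q_\beta(N,h)+6 .$$

By (C.2), Theorem 4.1 and Proposition 4.2, the error is at most $h_N$ with probability at most $C\eta(h_N)$, which tends to zero. ∎

## Appendix D: Proof of Theorem 5.1

(i) The number of blocks is bounded in terms of $\xi$. By (3.1), except with probability $Ce^{-c(d_1+d_2)}$, every block lying within one segment has a fit of accuracy $\varepsilon$. Assumption B ensures that $\varepsilon\le1/(16\sqrt M)$.

Let $k_\kappa^*\in G_{i_\kappa}$, and note that $i_{\kappa+1}\ge i_\kappa+6$. On the event above, an index outside $\bigcup_\kappa\{i_\kappa-1,i_\kappa\}$ is not flagged, because its two blocks lie in the same segment. On the other hand,

$$\|\hat B^{(i_\kappa+1)}-\hat B^{(i_\kappa-1)}\|_F\ge M^{-1/2}-2\varepsilon>4\varepsilon,$$

so at least one of $i_\kappa-1$ and $i_\kappa$ is flagged. Each change thus produces exactly one run, and Algorithm 1 is applied to one of two deterministic windows.

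Both windows have length $6n_0\ge h$, contain $k_\kappa^*$ in their middle third, and contain no other change. Apply Theorem 3.1 to each of these $2\kappa^*\le2/\xi$ windows, conditioning only on the pilots of that window. A union bound gives the stated probability. Adding the probe counts gives the stated budget.

(ii) Let $n=\lfloor N/(3\kappa^*)\rfloor$ and $W_\kappa=(3(\kappa-1)n,3\kappa n]$. Draw the $k_\kappa^*$ independently and uniformly from the middle thirds of these windows. Every segment then has length at least $N/(3\kappa^*)\ge\xi N$.

Let $q_\kappa$ be the number of probes that split $W_\kappa$. Each probe splits at most one window, so the budget forces $q_\kappa\le Q_{\beta_\kappa}(N,h)-5$ for some $\kappa$. It therefore suffices to show, for each fixed $\kappa$, that

$$\mathbb P\big(q_\kappa\le Q_{\beta_\kappa}(N,h)-5,\ |\hat k_\kappa-k_\kappa^*|\le h\big)\le C\eta(h). \tag{D.1}$$

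The event is empty if $Q_{\beta_\kappa}(N,h)<5$. Otherwise, build a single change-point procedure on $W_\kappa$ as follows. It simulates the other locations and all observations outside $W_\kappa$, which are independent of $k_\kappa^*$ and of the data in $W_\kappa$. It answers probes that do not split $W_\kappa$ using the free summary $\mathsf T(W_\kappa)$. It makes the remaining probes itself, and stops with an arbitrary output if their number would exceed $Q_{\beta_\kappa}(N,h)-5$.

This procedure has error at most $h$ on the event in (D.1). Inequality (C.2) also holds for the present $n$ when $N$ is large, so Theorem 4.1 and Proposition 4.2 give (D.1). Summing over $\kappa$ bounds the average success probability by $C\eta(h)$, and some admissible configuration does no better than the average.

For least-squares probes, use the least-squares mode in (i) and the case $\gamma=1$ of Proposition 4.2 in (ii). ∎
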